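# GLOBAL CONVERGENCE OF SUCCESSIVE CONVEX OPTIMIZATION TO THE FUEL OPTIMAL DESCENT IN A WEAK TIDAL FIELD

Claude

*Autonomous unpublished manuscript*

This paper proves that a sequence of convex problems can solve the fuel optimal powered descent problem in nonlinear gravity to global optimality. The model has fixed flight time, exact mass depletion, upper and lower thrust bounds, and no path constraints. The hypotheses are feasibility, two explicit bounds on the flight time, and a geometric condition that excludes only nearly straight burns along directions the tide does not stretch. Under them, repeated linearization of gravity converges from every initial guess at an explicit geometric rate, without trust regions. The limit is the unique global fuel optimum, unless minimum thrust already suffices for the landing, which the limit then reveals. In contrast, the iteration of Pinson and Lu, which freezes the Newtonian coefficient, can oscillate forever under the same hypotheses in arbitrarily weak gravity.

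## INTRODUCTION

A lander that designs its own descent needs to know that the computation will converge, how soon, and whether the result is the best trajectory. In uniform gravity the convexification of Açıkmeşe and Ploen supplies such guarantees.[1] Their thrust relaxation extends to nonlinear dynamics,[2] but the relaxed problem is then nonconvex. For asteroid landing, Pinson and Lu combined the relaxation with a successive solution process,[3] building on work of Lu and Liu.[4] Each step evaluates the coefficient $\mu/|r|^3$ and the higher gravity terms along the previous trajectory. They observed rapid convergence and maximum-minimum-maximum thrust. They left open whether the process must converge and whether its limit is optimal.

General convergence theory answers only part of this. Results for sequential convex programming identify limit points as stationary points or extremals.[5,6] A recent analysis of energy optimal lunar landing gives convergence to stationary points and a convergence radius.[7] Newton's method for bang-bang problems converges locally under growth conditions on the switching function.[8] Frozen coefficient iterations have been analyzed for quadratic costs without control bounds.[9] None of these results gives a test on the landing data that ensures convergence to the global fuel optimum. The maximum-minimum-maximum structure is known in uniform gravity, even with pointing and glide slope constraints.[10,11]

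Theorem 1 below gives such a test, for descents short enough that the gravity gradient, or tide, is weak. It assumes nothing about the unknown costate and requires no thrust margin. Its rate remains valid when thrust arcs appear or vanish, when the thrust reverses, and at the edge of feasibility. Theorem 2 shows that the conclusion fails if the gravity gradient is replaced by the frozen coefficient.

The idea of playing the curvature of a control set against a quadratic linearization error comes from Polyak's convexity principle and from optimization on strongly convex sets.[12,13] Here the throttle enters linearly, and its switching function can be arbitrarily flat. The main new step is a quadratic growth inequality with a universal constant that holds *between maximum-minimum-maximum controls*. The paper first states the problem and the method, then proves this inequality and the two theorems, and finally evaluates the constants.

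## ORIGINAL PROBLEM FORMULATION

Work in a nonrotating frame centered at the asteroid. Spin or tumbling then affects only the boundary states and the time dependence of gravity, $g(t,x)=\nabla U(t,x)$. Take the flight time $t_f$ and the wet mass as units, and put

$$a=\frac{T_{min}t_f^2}{m_{wet}},\qquad b=\frac{T_{max}t_f^2}{m_{wet}},\qquad c=v_{ex}t_f,\qquad 0<a<b<c.$$

Integrals run over $[0,1]$ unless marked otherwise, and $\|\cdot\|$ is the supremum norm. With thrust magnitude $\tau$ and thrust acceleration $u$, Problem P1 is

$$\begin{gathered}\min\int\tau\,dt\quad\text{s.t.}\quad r''=u+g(t,r),\quad m'=-\tau/c,\quad m(0)=1,\\ |u|=\tau/m,\quad a\le\tau\le b,\quad r,\ r'\text{ given at }t=0\text{ and }t=1.\end{gathered}\tag{1}$$

As in the problem solved in Reference 3, there is no glide slope or terrain constraint. An optimum that satisfies such a constraint remains optimal when it is imposed. A dry mass limit only bounds the cost and can be checked afterward.

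Assume that $g$ and $\nabla g$ are continuous and that, for all $t,x,y$,

$$|\nabla g(t,x)|\le L,\qquad |\nabla g(t,x)-\nabla g(t,y)|\le M|x-y|.\tag{2}$$

The exterior field may be continued into the body in any way that meets these bounds. For a sphere of radius $R$, use

$$g=-\frac{\mu x}{|x|^3}\ \text{ outside},\qquad g=-\frac{\mu x}{R^3}\Big(\frac52-\frac{3|x|^2}{2R^2}\Big)\ \text{ inside}.\tag{3}$$

This gives $L=2.5\mu/R^3$ and $M=9\mu/R^4$.

Set $\beta=b/c$, $B=b/(1-\beta)^3$ and $\varepsilon=MB$. The weak tide condition is

$$L\le 1/10,\qquad \varepsilon<1/12.\tag{4}$$

For a given body and vehicle, $L$ is proportional to $t_f^2$, and $\varepsilon$ is nearly proportional to $t_f^4$ when $\beta$ is small.

To state the geometric condition, choose any curve $r_c$ that meets the boundary conditions and for which $u_c=r_c''-g(t,r_c)$ satisfies $|u_c|\le2B$. Such curves exist whenever P1 is feasible, and the interpolating cubic is a natural candidate. Define

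$$V_0=2\int(1-t)u_c\,dt,\qquad V_1=2\int t\,u_c\,dt,$$

$$\theta=\arcsin\big(\exp\sqrt L-1\big),\qquad \delta=(4L+\varepsilon)B/18.$$

Call a unit vector $e$ a *straight burn direction* if both $V_0$ and $V_1$ lie within distance $\delta$ of the convex set

$$C(e)=\{x:\ x\cdot e\ge\max(|x|,a)\cos\theta\}.$$

**Condition H:** Every straight burn direction satisfies $e\cdot\nabla g(t,x)e>0$ whenever $|x-r_c(t)|\le B/3$.

If the early and late mean accelerations $V_0,V_1$ point in sufficiently different directions, there is no straight burn direction and the condition holds automatically. Outside a sphere, $e\cdot\nabla g\,e>0$ when $e$ is within $54.7^\circ$ of the vertical. Thus the condition is designed to exclude burns that are both nearly straight and shallow.

Uniqueness requires some such exclusion. If $g=0$ and the boundary data come from a burn of fixed direction and constant intermediate thrust, infinitely many throttle histories are optimal.

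## RELAXATION OF THE PROBLEM

The usual relaxation replaces $|u|=\tau/m$ by an inequality. It is extended here so that it is always feasible and always has a nonzero primer vector. Let

$$\sigma_{min}=\frac{a}{1-at/c},\qquad\sigma_{max}=\frac{b}{1-bt/c}\le B.$$

Define the set $\Sigma_s$ of *throttles of level* $s$ by

$$\Sigma_s=\begin{cases}\{(s/a)\sigma_{min}\},&0\le s\le a,\\ \{\tau/m:\ a\le\tau\le b,\ \int\tau\,dt=s\},&a\le s\le b,\\ \{\sigma_{max}+s-b\},&s\ge b,\end{cases}$$

where $m$ is determined by $\tau$ through Eq. (1). For a field $F$, Problem P2$(F)$ is

$$\min s\quad\text{s.t.}\quad r''=u+F(t,r),\quad |u|\le\sigma,\quad\sigma\in\Sigma_s,\tag{5}$$

with the boundary conditions of P1. For $a\le s\le b$ the level measures fuel. A level above $b$ indicates that more thrust is needed, and a level below $a$ indicates a surplus.

A feasible trajectory is an *extremal* if there is a nonzero primer $p$ with

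$$p''=\nabla F(t,r)p,\qquad u=\sigma n,\qquad\text{where }\rho=|p|,\quad n=p/\rho,\tag{6}$$

and if, when $a<s<b$, there is also a switching function $S$ with

$$S'=\rho'/m,\qquad \tau=b\text{ where }S>0,\qquad \tau=a\text{ where }S<0.\tag{7}$$

The zeros of $p$ are isolated, so $n$ is defined almost everywhere.

**Lemma 1:** If $F$ is a gradient field satisfying Eq. (2), then P2$(F)$ has a solution, and every solution is an extremal.

**Proof:** Any smooth curve meeting the boundary conditions is feasible for large $s$. Along a minimizing sequence, $u$, $\tau$ and $\sigma$ have weak-star convergent subsequences, while $r$, $r'$ and $m$ converge uniformly. The constraints pass to the limit.

Suppose $a<s\le b$. Write $u=\tau d/m$ with $|d|\le1$, and apply the maximum principle[14] to the maximization of $m(1)$. The controls maximize $\tau(p\cdot d/m-\lambda/c)$, where $\lambda$ is the mass costate. If $p\equiv0$, then $\lambda$ is a positive constant and $\tau\equiv a$, a contradiction. Hence $d=n$ and $\lambda'=\tau\rho/m^2$. The function $S=\rho/m-\lambda/c$ satisfies Eq. (7).

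If $0<s\le a$ or $s>b$, the solution minimizes $s$ locally within the corresponding one-parameter family of throttles. Treat $s$ as a constant state. If $p\equiv0$, the costate of $s$ is constant, and transversality at the two ends makes all multipliers vanish. So $p\not\equiv0$, and Eq. (6) follows. If $s=0$, any primer serves. ∎

For $a<s<b$, call a throttle *max-min-max* if $\tau=a$ on one interval, the minimum arc, and $\tau=b$ elsewhere. Either maximum arc may be absent. The single throttle of any other level also counts as max-min-max.

## SUCCESSIVE SOLUTION METHOD

For a continuous curve $\bar r$, define

$$g_{\bar r}(t,x)=g(t,\bar r(t))+\nabla g(t,\bar r(t))(x-\bar r(t)).$$

The iteration is

$$r^{k+1}=\text{any solution of P2}(g_{r^k}),\quad\text{with level }s_{k+1}.\tag{8}$$

**Theorem 1:** Assume Eq. (2), Eq. (4) and Condition H. Assume that some trajectory in the field $g$ meets the boundary conditions with $|u|\le\sigma_{max}$, as is true when P1 is feasible. Put $q=\sqrt{12\varepsilon}<1$.

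(a) P2$(g)$ has exactly one extremal of level at most $b$. Denote it by $r^*$ and its level by $s^*$. It is the unique solution of P2$(g)$.

(b) If $s^*\ge a$, then $r^*$ is the unique global optimum of P1, and its thrust is max-min-max. If $s^*<a$, then P1 has an optimum that uses minimum thrust throughout.

(c) Let $r^0$ be any continuous curve, and let $j\ge0$ be an integer with $\|r^0-r_c\|\le10^jB/3$. For every $k\ge j+1$,

$$\|r^k-r^*\|\le\frac B7\,q^{\,k-j-1},\qquad |s_{k+1}-s^*|\le\frac B6\,q^{\,k-j}.\tag{9}$$

The number of iterations needed for a given accuracy is therefore known in advance. The next three sections prove the theorem and show that the steps can be carried out by convex optimization.

## THRUST PROFILE AND PRIMER GEOMETRY

Call $z$ *clamped* if $z$ and $z'$ vanish at both ends. Then $z''$ is orthogonal to all affine functions, and

$$\|z\|\le\|z''\|/16.\tag{10}$$

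Indeed, any scalar projection of $z$ is at rest at its extremum, which is within time $1/2$ of an end. A rest-to-rest motion of duration $T$ covers at most $\|z''\|T^2/4$.

**Lemma 2:** Assume Eq. (4) and Condition H. Let $\|\bar r-r_c\|\le B/3$, and take an extremal of P2$(g_{\bar r})$ with $a<s<b$. Then $\rho$ decreases strictly up to some $t_*\in[0,1]$ and increases strictly afterward. The throttle is max-min-max, and its closed minimum arc contains $t_*$.

**Proof:** We have $(r-r_c)''=u-u_c+E$, where

$$|E|\le L\|r-r_c\|+\varepsilon B/18.$$

Since $|u-u_c|\le3B$, Eq. (10) gives $\|r-r_c\|\le0.19B$, so $|E|\le\delta$. Because $r-r_c$ is clamped, the averages $2\int(1-t)u\,dt$ and $2\int tu\,dt$ are within $\delta$ of $V_0$ and $V_1$.

Put $G=\nabla g(t,\bar r)$ and $\varphi=p\cdot p'$. We claim that $\varphi'=|p'|^2+p\cdot Gp$ is positive at every zero $t_1$ of $\varphi$. If $p(t_1)=0$, this holds because $p'(t_1)\ne0$. Otherwise scale $p$ so that $e=p(t_1)$ is a unit vector, and suppose that $\varphi'(t_1)\le0$. Then

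$$e\cdot G(t_1)e\le0,\qquad |p'(t_1)|\le\sqrt L.$$

Comparison with $y''=Ly$ gives $|p(t)-e|\le\exp\sqrt L-1=\sin\theta$ throughout the flight. Since $\sigma\ge a$, it follows that $u(t)\in C(e)$. The two averages also lie in $C(e)$. So $e$ is a straight burn direction, contradicting Condition H.

Thus $\varphi$ has at most one zero, which it crosses upward. The assertion about $\rho$ follows. By Eq. (7), $S$ has the same monotonicity as $\rho$, which gives the assertion about the throttle. ∎

The next lemma divides primers into those that change slowly and those whose length has a well defined minimum. Write $P=\|p\|$.

**Lemma 3:** Let $p\not\equiv0$ satisfy $|p''|\le\rho/10$. There is $t_0\in[0,1]$ such that, for $t\ne t_0$,

$$\rho\ge P|t-t_0|/2,\qquad |t-t_0|\,|n'|\le0.76,\tag{11}$$

and one of the following alternatives holds.

*Slow:* $t_0=1/2$, $\rho>0$, and $\frac{d}{dt}\big[(t-t_0)\,n(t_0)\cdot n(t)\big]\ge0.45$.

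*Fast:* $t_0$ minimizes $\rho$, and $|\rho'|\ge P|t-t_0|/4$.

**Proof:** Scale $p$ so that $\max(|p(1/2)|,|p'(1/2)|)=1$. Taylor's formula gives $P\le3/2+P/80$, so $P\le1.52$.

For any $t_0$, let $\vartheta$ be the angle between $p(t)$ and $p(t_0)$. Integration by parts gives

$$(t-t_0)p'=p-p(t_0)+D,\qquad D=\int_{t_0}^t(\xi-t_0)p''(\xi)\,d\xi.$$

Projecting perpendicular to $p$ yields

$$|t-t_0|\,|n'|\le\big(\rho(t_0)\sin\vartheta+|D|\big)/\rho.\tag{12}$$

Suppose first that $|p(1/2)|=1$, and take $t_0=1/2$. Then $|D|\le0.019$ and $|p-p(t_0)|\le0.52$. Consequently

$$\rho\ge0.48\ge P/4,\qquad\sin\vartheta\le0.52,\qquad\cos\vartheta\ge0.85.$$

The inversion $p\mapsto p/\rho^2$ maps the ball of radius $0.52$ about $p(t_0)$ to a ball of radius $0.52/(1-0.52^2)<0.713$ centered on the same axis. Hence $\sin\vartheta/\rho\le0.713$, and Eq. (12) gives Eq. (11). Since $n'\perp n$, the derivative in the slow alternative is at least $\cos\vartheta-0.76\sin\vartheta\ge0.45$.

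Otherwise $|p'(1/2)|=1$. Then $|p'|\ge1-P/20\ge0.924$, and

$$(p\cdot p')'\ge0.924^2-P^2/10\ge P^2/4.$$

Let $t_0$ minimize $\rho$. Integration gives $|\rho\rho'|\ge P^2|t-t_0|/4$ and $\rho^2\ge P^2(t-t_0)^2/4$. These are the required bounds on $\rho'$ and $\rho$.

Because $\rho$ increases away from $t_0$, we have $|D|\le\rho/20$. If $\rho(t_0)=0$, Eq. (12) finishes the proof. If not, Taylor's formula and $(t-t_0)p(t_0)\cdot p'(t_0)\ge0$ give $\rho\cos\vartheta\ge\rho(t_0)-\rho/20$. The right side of Eq. (12) is then at most $(\cos\vartheta+0.05)\sin\vartheta+0.05\le0.6$. ∎

## A UNIFORM GROWTH INEQUALITY

**Lemma 4:** Take an extremal with control $u_1$, throttle $\sigma_1\le5B/4$, level $s_1$, and primer satisfying $|p''|\le\rho/10$. If $a<s_1<b$, assume the conclusions of Lemma 2. Let $|u_2|\le\sigma_2$, where $\sigma_2$ is max-min-max of level $s_2\le s_1$. Put $\Gamma=\int p\cdot(u_1-u_2)\,dt$. Then

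$$(s_1-s_2)^2\le10B\Gamma/P.\tag{13}$$

Moreover, every clamped $z$ with $|z''-(u_1-u_2)|\le\Phi$, for a constant $\Phi$, satisfies

$$\|z\|\le\sqrt{7B\Gamma/P}+\Phi/2.\tag{14}$$

**Proof:** *Splitting the difference.* Choose a max-min-max throttle $\sigma_3\ge\sigma_2$ of level $s_1$. If $s_1\notin(a,b)$, take $\sigma_3=\sigma_1$. Otherwise slide the minimum arc of $\sigma_1$ until it lies inside that of $\sigma_2$, understood as $[0,1]$ if $s_2\le a$. This works because more thrust also means less mass. Define

$$\omega=\sigma_3n-u_2,\qquad W(t)=\int_0^t(\sigma_1-\sigma_3),\qquad X=\int|W|.$$

Then $u_1-u_2=W'n+\omega$. Equal fuel gives equal total acceleration, so $W(0)=W(1)=0$. Also $\Gamma=\Gamma_1+\Gamma_2$, where

$$\Gamma_1=\int p\cdot\omega,\qquad\Gamma_2=\int\rho(\sigma_1-\sigma_3).$$

From $|u_2|\le\sigma_3$ we obtain $|\omega|^2\le2\sigma_3\,n\cdot\omega$, and therefore

$$\int\rho|\omega|^2\le\tfrac52B\Gamma_1.\tag{15}$$

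*Sliding the minimum arc.* We show that $\Gamma_2\ge0$ and that, in the fast alternative,

$$X^2\le16B\Gamma_2/P.\tag{16}$$

Only $a<s_1<b$ needs proof. Let the minimum arc be $[x,x+\ell]$, where $x$ moves from $x_1$ to $x_3$. On this arc the mass is

$$m_x(t)=1-\big((b-a)x+at\big)/c.$$

Use this formula for all $t\in[0,1]$, so that $1-\beta\le m_x\le1$. The actual mass off the arc does not change with $x$. Since $\int_0^t\sigma=-c\ln m(t)$, the $x$-derivative of this integral is $(b-a)/m_x$ on the arc and zero off it. Hence

$$X\le\frac{(b-a)\ell|x_3-x_1|}{1-\beta},\qquad \Gamma_2=(b-a)\int_{x_1}^{x_3}\!\int_x^{x+\ell}\frac{\rho'}{m_x}\,dt\,dx.\tag{17}$$

Suppose $x_3>x_1$, and set $I(x)=\int_x^{x+\ell}\rho'/m_{x_1}\,dt$. The original arc ends before time 1, so

$$I(x_1)=S(x_1+\ell)-S(x_1)\ge0.$$

For $x_1\le x\le t_*$ we have $I'(x)\ge|\rho'(x)|+|\rho'(x+\ell)|$. For $x>t_*$ we have $I(x)\ge\int_x^{x+\ell}|\rho'|$. Thus $I(x)\ge0$. In the fast alternative $t_0=t_*\le x_1+\ell$, and the same two bounds give

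$$I(x)\ge P\ell(x-x_1)/8.$$

The ratio $Q=m_{x_1}/m_x$ increases with $t$ and is at least $1-\beta$. Since $\rho'(Q-Q(t_*))\ge0$,

$$\int_x^{x+\ell}\rho'/m_x\,dt\ge Q(t_*)I(x)\ge(1-\beta)I(x).$$

If $x_3<x_1$, the same argument applies to $-I$, with $Q$ now decreasing and still at least $1-\beta$. In both cases $\Gamma_2\ge0$, and in the fast alternative

$$\Gamma_2\ge(1-\beta)(b-a)P\ell(x_3-x_1)^2/16.$$

Together with Eq. (17), this proves Eq. (16).

*The level.* The function $\sigma_3-\sigma_2$ takes values in $[0,5B/4]$ and has integral at least $s_1-s_2$. Its integral against $|t-t_0|$ is least when it is concentrated around $t_0$, and so is at least $(s_1-s_2)^2/(5B)$. Since $\Gamma\ge\Gamma_1\ge\int\rho(\sigma_3-\sigma_2)$, Eq. (11) gives Eq. (13).

*The trajectory.* Write $z''=W'n+\omega+f$ with $|f|\le\Phi$. Put

$$Y=\int|t-t_0|\,|\omega+f|,\qquad N=\int|t-t_0|\le\tfrac12.$$

The Cauchy–Schwarz inequality, Eq. (11) and Eq. (15) give

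$$Y\le\sqrt{5NB\Gamma_1/P}+N\Phi.\tag{18}$$

For a fixed time $\xi$, let $K(t)=(|t-\xi|-|t_0-\xi|)/2$. Then $z(\xi)=\int Kz''$ and $|K|\le|t-t_0|/2$. The function $Kn$ is continuous even if $n$ jumps at $t_0$, and

$$|(Kn)'|\le\tfrac12\sqrt{1+0.76^2}\le0.63.$$

Integrating the $W'$ term by parts gives

$$\|z\|\le Y/2+0.63X.\tag{19}$$

In the fast alternative, Eq. (16), Eq. (18) and Eq. (19) yield

$$\|z\|\le\sqrt{0.625B\Gamma_1/P}+\sqrt{6.36B\Gamma_2/P}+\Phi/4.$$

This implies Eq. (14), because $0.625+6.36<7$.

In the slow alternative the boundary conditions control the slide. Test $z''$ against the affine function $(t-t_0)n(t_0)$ and integrate the $W'$ term by parts. The arc slides in one direction, so $W$ has one sign, and Lemma 3 gives $0.45X\le Y$. Hence $\|z\|\le1.9Y$. Here $N=1/4$, and Eq. (18) again gives Eq. (14). ∎

## CONVERGENCE TO THE GLOBAL OPTIMUM

**Proof of Theorem 1:** Let $r^*$ be any solution of P2$(g)$. By assumption $s^*\le b$, so Eq. (10) gives $\|r^*-r_c\|\le3B/15.9<0.19B$. An extremal of P2$(g)$ is also an extremal of the problem linearized about itself, so Lemma 2 applies to $r^*$.

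Put $d_k=\|r^k-r^*\|$, $G_k=\nabla g(t,r^k)$ and $f_k=g_{r^k}(t,r^*)-g(t,r^*)$. Then

$$\|f_k\|\le\min(2Ld_k,\ Md_k^2/2).$$

The clamped function $z=r^{k+1}-r^*$ satisfies

$$z''=u^{k+1}-u^*+G_kz+f_k.\tag{20}$$

*Entry into a fixed neighborhood.* The curve $r^*$ is feasible for the linearized problem with control $u^*-f_k$. Thus $s_{k+1}\le b+\|f_k\|$ and $\sigma^{k+1}\le B+\|f_k\|$. By Eq. (10) and Eq. (20),

$$d_{k+1}\le(2B+0.4d_k)/15.9.\tag{21}$$

Initially $d_0\le0.53\cdot10^jB$. Eq. (21) gives $d_j\le0.53B$, and then $d_k\le B/7$ for all $k\ge j+1$.

*Contraction.* Suppose $d_k\le B/7$. Then $\|r^k-r_c\|\le B/3$, so Lemma 2 applies to $r^{k+1}$. Also $\sigma^{k+1}\le5B/4$. Apply Lemma 4, taking as the first trajectory whichever of $r^{k+1}$ and $r^*$ has the higher level. Its primer satisfies $p''=Gp$, where $G$ is $G_k$ or $\nabla g(t,r^*)$. Multiplying Eq. (20) by $p$ and integrating twice by parts gives

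$$\Gamma=\Big|\int p\cdot\big((G_k-G)z+f_k\big)\Big|\le PM\big(d_kd_{k+1}+d_k^2/2\big).\tag{22}$$

With $\Phi=Ld_{k+1}+Md_k^2/2$, Eq. (14) becomes

$$0.95\,d_{k+1}\le\sqrt{7\varepsilon\big(d_kd_{k+1}+d_k^2/2\big)}+\varepsilon d_k/28.$$

If $\varepsilon d_k=0$, then $d_{k+1}=0$. Otherwise, $d_{k+1}\ge qd_k$ would imply

$$0.95\le\sqrt{\tfrac7{12}\big(q+\tfrac12\big)}+\frac q{336}<\sqrt{\tfrac78}+\frac1{336}<0.94.$$

Therefore $d_{k+1}\le qd_k$. Eq. (13) and Eq. (22) now give $|s_{k+1}-s^*|\le\sqrt{15\varepsilon}\,d_k$. This proves Eq. (9).

*Uniqueness.* Let $r$ be any extremal of P2$(g)$ of level at most $b$. By Eq. (10), $\|r-r^*\|\le2B/15.9<B/7$. The contraction argument used only extremality and the throttle bound, so it applies with $r^k=r^{k+1}=r$. Hence $r=r^*$. This proves (a) and (c).

*Return to P1.* Every trajectory feasible for P1 is feasible for P2$(g)$, with level equal to its cost. If $s^*\ge a$, then $|u^*|=\sigma^*$ makes $r^*$ feasible for P1. It is therefore the unique optimum.

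For $s^*<a$ we adapt the two-phase construction of Luo, Echigo and Açıkmeşe.[15] Start a minimum thrust burn in a fixed direction. If it reaches the target state at time 1, it is optimal. Otherwise follow it until time $T<1$. Let $s(T)$ be the least $s\ge0$ for which the landing can be completed with $|u|\le(s/a)\sigma_{min}$.

The function $s(T)$ is finite and continuous. Indeed, a trajectory can be restricted or slightly extended in time, and a small change in its initial state can be corrected by adding a small cubic. This changes the control by a uniformly small amount. Moreover, $s(0)=s^*<a$ and $s(T)\to\infty$ as $T\to1$. Choose $T$ with $s(T)=a$. As in Lemma 1, the optimal completion has $|u|=\sigma_{min}$. The whole flight then has minimum thrust, which proves (b). ∎

When $s^*<a$, the trajectory $r^*$ is optimal for the usual slack relaxation but violates the lower thrust bound. The equivalence asserted in Proposition 1 of Reference 3 needs this exception.

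It remains to solve each step. With linearized gravity the primers form a six-dimensional space. The boundary conditions say that $\int p\cdot u=J(p)$ for every primer, where $J$ is a known linear form. If $J=0$, the solution is $u=0$. Define the convex function

$$H_s(p)=\max\Big\{\int|p|\sigma:\ \sigma\in\Sigma_s\text{ is max-min-max}\Big\}.$$

The maximum involves at most one scalar, the start of the minimum arc.

**Proposition 1:** Under the hypotheses of Theorem 1, let $\|r^k-r_c\|\le B/3$ and $J\ne0$. Then $s\ge s_{k+1}$ if and only if

$$\inf\{H_s(p):J(p)=1\}\ge1.$$

At $s=s_{k+1}$ the infimum is attained, and every minimizer gives the optimal thrust direction $p/|p|$.

**Proof:** By Lemma 2, $\sigma^{k+1}$ is max-min-max. If $s\ge s_{k+1}$, it is dominated by a max-min-max throttle of level $s$. Hence

$$J(p)\le\int|p|\sigma^{k+1}\le H_s(p).$$

If $s<s_{k+1}$, take the optimal primer and apply Eq. (13) with $u_2=\sigma_2n$. This is allowed because $d_k\le0.53B$ gives $\sigma^{k+1}\le5B/4$. The result is $H_s(p)<J(p)$. At $s=s_{k+1}$ the same argument gives $H_s(p)\le J(p)$, so the minimum equals 1. For any minimizer, equality in the display forces $u^{k+1}=\sigma^{k+1}p/|p|$. ∎

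Each such step is thus a bisection over convex programs in six variables, after which the boundary conditions fix the start of the minimum arc. This covers every step if $j=0$, for example if $r^0=r_c$. For a more distant guess, the first $j+1$ steps may be replaced by the convex problem of minimizing $\|u\|$, since Eq. (21) uses only $\|u^{k+1}\|\le B+\|f_k\|$.

## FAILURE OF THE FROZEN COEFFICIENT

For a sphere, the arrangement of gravity terms in Reference 3 replaces $g_{r^k}$ in Eq. (8) by $-\mu x/|r^k(t)|^3$. Call this the *frozen iteration*. As before, the mass is treated exactly.

Its primer equation has a scalar coefficient, so its thrust always lies in a fixed plane. A true primer outside the sphere instead satisfies

$$\det(p,p',p'')=3\mu|r|^{-5}(r\cdot p)\det(p,p',r).$$

Unless this vanishes along the optimum, no fixed point is optimal. Loss of optimality from inexact Jacobians is familiar.[16] The next theorem shows that convergence itself can fail.

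**Theorem 2:** Fix $0<a<b<c$. There is a radius $R$ such that, for every sufficiently small $\mu>0$, there are a soft landing $\hat r$ on the nonrotating sphere and a vector $\eta$ with the following properties. The landing $\hat r$ is a fixed point of the frozen iteration. If its initial velocity is changed by $h\eta$, with $h>0$ sufficiently small, the new problem satisfies all hypotheses of Theorem 1. Yet the frozen iteration started at $r^0=\hat r$ has

$$\inf_k\|r^{k+1}-r^k\|>0,$$

whichever subproblem solutions are selected.

**Proof:** *Construction.* Take orthonormal vectors $e_1,e_2$ and the landing site $R(\sqrt3e_1+e_2)/2$. Let $\hat\sigma$, of level $\hat s$, use minimum thrust before a time $\hat t\in(0,1)$ and maximum thrust afterward. Obtain $\hat r$ by integrating backward from rest at the site with control $\hat\sigma e_1$.

At the site, $e_1\cdot\nabla g\,e_1=1.25\mu/R^3$. Fix $R$ so large that this quantity exceeds $\mu/R^3$ within distance $2B$ of the site. For the perturbed problem, let $r_c$ be $\hat r$ plus an $O(h)$ correction supported in $[0,\hat t\,]$. Then $|u_c|\le\sigma_{max}$ for small $h$, and all straight burn directions tend to $e_1$ as $\mu,h\to0$. So the hypotheses of Theorem 1 hold.

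Let $\mathcal Y$ be the space of scalar solutions of $y''+\mu|\hat r|^{-3}y=0$. The derivative $\chi=-\partial\hat\sigma/\partial\hat t$ is a positive measure, with an atom at $\hat t$ and a positive density afterward. Choose $\psi\in\mathcal Y$ with $\psi(0)=-1$ and $\int\psi\,d\chi=0$. At $\mu=0$ it equals $t/t_1-1$, where $t_1\in(\hat t,1)$ is the barycenter of $\chi$. In particular $\psi(1)>0$ for small $\mu$. Define

$$\Lambda(z)=3\int\psi\,(\hat r\cdot z)(\hat r\cdot e_1)|\hat r|^{-5}\,dt.$$

Let $Z_0$ be the scalar function for which $Z_0''/\hat\sigma$ is affine, $Z_0'(0)=1$, and $Z_0(0)=Z_0(1)=Z_0'(1)=0$. It is concave and then convex, hence positive on $(0,1)$. The same holds for its limit as $\hat t\to1$, while at $\mu=0$ we have $\psi\to t-1$. We can therefore fix $\hat t$ so close to 1 that

$$\Lambda_0=-\lim_{\mu\to0}\Lambda(Z_0e_2)>0.$$

Set $\eta=e_2-\tfrac12\mu\Lambda_0e_1$.

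Write two consecutive iterates as $\hat r+hz$ and $\hat r+hZ$. We will show that, for small $\mu$ and then small $h$, the bound $\|z\|\le3$ implies $\|Z\|\le3$ and

$$\begin{aligned}\Lambda(z)\ge-\tfrac14\Lambda_0&\ \Longrightarrow\ \Lambda(Z)\le-\tfrac34\Lambda_0,\\ \Lambda(z)\le-\tfrac34\Lambda_0&\ \Longrightarrow\ \Lambda(Z)\ge-\tfrac14\Lambda_0.\end{aligned}\tag{23}$$

Starting from $z=0$, the iterates then alternate between two separated sets.

It suffices to argue along subsequences of an arbitrary sequence $h\to0$, with $z$ depending on $h$ and converging weak-star. The constants in $O(\mu)$ below are independent of the sequence. With $\kappa=\mu/|\hat r+hz|^3$,

$$Z''+\kappa Z=\frac{u-\hat\sigma e_1}h+3\mu\frac{(\hat r\cdot z)\hat r}{|\hat r|^5}+O(h),\tag{24}$$

where $Z'(0)=\eta$ and the other three boundary values vanish. For every scalar solution of $\phi''+\kappa\phi=0$, it follows that

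$$\frac1h\int\phi\,(u-\hat\sigma e_1)=-\phi(0)\eta-3\mu\int\phi\,\frac{(\hat r\cdot z)\hat r}{|\hat r|^5}+O(h\|\phi\|).\tag{25}$$

The right side, including its remainder, lies in the plane of $e_1,e_2$.

*The limiting control.* Take $y\in\mathcal Y$ with $y>0$ and $y'>0$. Among throttles of level $\hat s$, the throttle $\hat\sigma$ minimizes $\int_0^t\sigma$ for every $t$, and all have the same value at $t=1$. Integration by parts shows that $\hat\sigma$ uniquely maximizes $\int y\sigma$. Lower levels give less. Thus $\hat\sigma e_1$ is the unique optimal control at $h=0$, and $\hat r$ is a fixed point.

For $h>0$, an $O(h)$ change of control on $[0,\hat t\,]$ restores the boundary conditions, so $s\le\hat s+O(h)$. By compactness and uniqueness, $u$ and $\tau$ converge weak-star to their unperturbed values. The limit of $\tau$ takes only the extreme values $a,b$, so $\tau$ also converges in $L^1$.

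*The limiting primer.* Normalize $P=1$. Each component of $p$ is an admissible $\phi$. Testing Eq. (25) with the component normal to the plane shows that this component vanishes. Write $p=p_1e_1+h\pi_he_2$. Testing with $\pi_h$ gives

$$a\int\pi_h^2\le\int\sigma\pi_h^2/\rho\le2\|\pi_h\|.\tag{26}$$

Norms on the two-dimensional solution spaces are uniformly equivalent, so $\pi_h$ is bounded. Pass to limits $p_1\to y$ and $\pi_h\to\pi$ in $C^1$, with $y,\pi\in\mathcal Y$. The convergence of $u$ forces $y\ge0$. Hence $y$ is strictly concave and positive on $(0,1)$.

The switching functions each have a zero and bounded derivatives. They converge along a subsequence to a function $S$ with $S'=y'/m$, where $S\le0$ before $\hat t$ and $S\ge0$ afterward. Strict concavity gives $y'(\hat t)>0$ and $S(0)<0$. It also shows that the only possible zero of $S$ other than $\hat t$ is a simple zero at 1. The maximum of $y$ is at 1 or at a critical point, so $y(1)=1+O(\mu)$.

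Distinguish two cases:

- Case 0: $y(0)=0$.
- Case 1: $S(1)=0$.

In Case 1, $y'$ vanishes somewhere, so $y=1+O(\mu)$ throughout. The cases are therefore exclusive.

*The $e_1$ component.* The difference $u\cdot e_1-\hat\sigma$ has three sources. The switch at $\hat t$ shifts by some $\alpha$. A short final minimum arc removes an impulse $\alpha_1\ge0$, which is zero outside Case 1. Misalignment removes

$$\alpha_0=\int\sigma(1-p_1/\rho)\ge0.$$

Its integrand is $O(h^2)$ away from $t=0$, and everywhere outside Case 0. Tested against the functions in Eq. (25), the difference therefore equals

$$-\alpha\chi-\alpha_0\delta_0-\alpha_1\delta_1+o(|\alpha|+\alpha_0+\alpha_1+h),$$

where $\delta_0,\delta_1$ are unit point masses.

Use solutions $\phi$ tending to $\psi$ and to a solution of the form $1+O(\mu)$. Since at least one of $\alpha_0,\alpha_1$ is $O(h^2)$, the two resulting equations give

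$$\limsup\frac{|\alpha|+\alpha_0+\alpha_1}{h}=O(\mu),\qquad \frac{\alpha_0-\psi(1)\alpha_1}h=-\mu\big(\tfrac12\Lambda_0+\Lambda(z)\big)+o(1).$$

The first estimate bounds $(u\cdot e_1-\hat\sigma)/h$ in $L^1$, so $\limsup\|Z\cdot e_1\|=O(\mu)$. The second shows that the first premise in Eq. (23) forces Case 1 and the second premise forces Case 0.

*The $e_2$ component.* The function $v=u\cdot e_2/h=\sigma\pi_h/\rho$ changes sign at most once, say at $t_2$. Take $t_2=0$ if it does not change sign. Testing Eq. (25) with a solution vanishing at $t_2$ gives

$$\int|t-t_2||v|\le1+O(\mu)+o(1).$$

Integrate Eq. (24) from each end toward $t_2$. This gives $\|Z\cdot e_2\|\le2+O(\mu)+o(1)$, and hence $\|Z\|\le3$.

In Case 1, $v\to\hat\sigma\pi/y$ in $L^1$, and $\pi/y$ is affine up to $O(\mu)$. The boundary conditions give $Z\cdot e_2=Z_0+O(\mu)+o(1)$. Thus $\Lambda(Z)=-\Lambda_0+O(\mu)+o(1)$.

In Case 0, Eq. (26) and Fatou's lemma give $\int\pi^2/y<\infty$. Hence $\pi(0)=0$, and $\pi=\gamma y$ for a constant $\gamma$. Testing Eq. (25) with $p_1$ and using dominated convergence gives $\gamma\int\hat\sigma y=O(\mu)$. Since $y=t+O(\mu)$, we have $\gamma=O(\mu)$. On compact subintervals of $(0,1]$, $v\to\gamma\hat\sigma$ in $L^1$. Backward integration of Eq. (24), together with $\|Z\|\le3$, yields $\Lambda(Z)=O(\mu)+o(1)$.

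For small $\mu$ these two estimates prove Eq. (23). ∎

The oscillation has amplitude of order $h$, so a fixed stopping tolerance can conceal it. It is not claimed to explain the scaling-dependent oscillation reported in Reference 3.

## ANALYSIS AND RESULTS

Table 1 evaluates the constants for spheres, using Eq. (3). The asteroid rows use a density of 2000 kg/m³ and the vehicle of Reference 3: 1400 kg, 80 N maximum thrust and 225 s specific impulse. The Mars row uses surface gravity 3.71 m/s², $T_{max}/m_{wet}=7$ m/s² and $v_{ex}=2000$ m/s.

**Table 1. Contraction factors for feasible landings that satisfy Condition H.**

| Body radius | $t_f$ (s) | $L$ | $\varepsilon$ | $q$ |
|---|---|---|---|---|
| Asteroid, 1 km | 100 | 0.014 | 0.029 | 0.59 |
| Asteroid, 10 km | 200 | 0.056 | 0.047 | 0.75 |
| Asteroid, 100 km | 250 | 0.087 | 0.011 | 0.37 |
| Mars, 3390 km | 75 | 0.015 | 0.0016 | 0.14 |

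Eq. (4) uses worst-case bounds over all space and is only sufficient. It does not cover the roughly 500 s descents to the small ellipsoids computed in Reference 3. The theorems concern exact solutions of continuous-time subproblems, and do not treat discretization error or active path constraints.

## CONCLUSION

For a feasible fixed-time descent without path constraints, Eq. (4) and Condition H give a guarantee in nonlinear gravity of the kind that convexity gives in uniform gravity. The relaxed problem has a single extremal within the upper thrust limit, and successive linearization converges to it from every guess at a rate known beforehand. That extremal is the unique fuel optimum unless minimum thrust already suffices. The guarantee depends on keeping the gravity gradient in each subproblem: with the Newtonian coefficient frozen, convergence can fail however weak the gravity is.
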